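# The Price of Removing the Decoder from Large Margin Structured Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

A structural support vector machine predicts by maximizing a score over an exponentially large output space. We ask what it costs to reach its risk guarantee without this maximization. For scores that are Lipschitz in the input, and a known input distribution on a finite space, the worst-case cost is governed by one property of that distribution: whether the inputs admit a cheap reversible perturbation with at most $N$ eigenvalues above $1/2$.

If they do, a linear predictor on $N$ fixed features matches the ramp risk of every such model up to $\varepsilon$. It needs $O(N/\varepsilon^2)$ examples, tolerates arbitrary label noise, and works for every kernel loss, including the Hamming and $F_1$ losses. Its predictions need not be feasible outputs. If they do not, then for some problem with the Hamming loss, a predictor that accesses the output space only through subexponentially many membership tests must store more than $\varepsilon N$ bits per output variable, however it is trained. The two thresholds for "cheap" differ by a factor $O(\log(1/\varepsilon))$.

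For fixed Lipschitz constant and accuracy and the Hamming loss, this gives polynomial-time learning without inference, for arbitrary output spaces, when the inputs are independent or come from a known hidden Markov model with a bounded number of states.

## 1. Introduction

Large margin methods learn a map from inputs $x\in\mathcal X$ to structured outputs $y\in\mathcal Y$ through a score $F(x,y)=\langle w,\Psi(x,y)\rangle$, and predict the output of highest score (Taskar et al., 2004; Tsochantaridis et al., 2005). Tsochantaridis et al. reduced training to three black boxes: the feature map, the loss, and a procedure that maximizes over $\mathcal Y$, which we call the decoder. The number of decoder calls they need does not depend on $|\mathcal Y|$. The first two boxes are usually easy to supply. The third is often NP-hard, and it is needed again for every prediction.

This paper determines when the third box can be removed. We compare against all models whose scores are Lipschitz in the input, with no restriction on the output space or on the interactions among output variables. To each input distribution we attach a nonincreasing sequence of *widths* $\omega_N$, and we prove two bounds.

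- From $n$ examples, and without any decoder, one can match the margin-based risk bound of the best model up to $O(\omega_N\log(e/\omega_N)+\sqrt{N/n})$.
- No predictor that stores only $O(\omega_N N)$ bits per output variable can always come closer than $\Omega(\omega_N)$, for suitable absolute constants. This holds even if it knows the score, can test subexponentially many outputs for feasibility, and was trained with unlimited access to the decoder.

In this black-box sense, the need for inference is decided by the input distribution. When inference can be avoided, a linear function of task-independent input features avoids it. This bears on the contrast that Tsochantaridis et al. draw between joint feature maps and kernel dependency estimation (Weston et al., 2003; see also Ciliberto et al., 2016), which regresses an embedding of the output on input features. Once the decoder is taken away, predictors of the latter form are nearly optimal in the worst case.

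Much earlier work reduces inference during training, through approximate decoders (Finley and Joachims, 2008), local constraints (Sontag et al., 2010; Samdani and Roth, 2012), or sampled outputs (Honorio and Jaakkola, 2016). Closer to our question are structure compilation (Liang et al., 2008), which trains independent classifiers to imitate a structured model, and amortized inference (Srikumar et al., 2012), which reuses earlier solutions. We know of no previous result that determines the cost of such a replacement for every input distribution.

Our upper bound follows a known pattern. Noise-stable functions can be learned by low-degree regression (Klivans et al., 2004; Kalai et al., 2008), and smoothing before truncation costs only a logarithm (Feldman et al., 2020). Kanade and Mossel (2015) replace polynomials by eigenfunctions of a Markov chain, and Chandrasekaran et al. (2026) extend low-degree learning to high-temperature graphical models. Such eigenfunctions also underlie analyses of contrastive learning (HaoChen et al., 2021).

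The main new step is the converse. Johnson et al. (2023) show that the eigenfunctions of a *given* chain form the best *linear* space for functions that are smooth under that chain. Dachman-Soled et al. (2015) show that polynomial regression is nearly optimal among statistical query algorithms on the uniform cube. Here the distribution is arbitrary, the chain is optimized, and the comparison is with all predictors. The proof builds on the duality between fast Markov chains and Euclidean embeddings (Sun et al., 2006; Kwok et al., 2022), and converts the dual solution into a large margin prediction problem.

Section 2 sets up the model and defines the widths. Section 3 gives the algorithm, and Section 4 proves the converse. Section 5 estimates the widths of several input distributions.

## 2. Large Margin Prediction with and without a Decoder

Throughout, $\mathcal X$ is a finite set with a pseudometric $d$, and $P$ is a distribution of full support on $\mathcal X$. The learner knows $P$ and $d$. Predictions lie in a finite set $\mathcal Z$, and the feasible outputs form a nonempty subset $\mathcal Y\subseteq\mathcal Z$. For example, $\mathcal Z$ may consist of all edge sets of a graph and $\mathcal Y$ of its tours.

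A *model* is a set $\mathcal Y$ together with a score $F:\mathcal X\times\mathcal Z\to\mathbb R$. Its decoder is
$$f(x)=\operatorname*{argmax}_{y\in\mathcal Y}F(x,y),$$
with ties broken in a fixed order. Examples $(x,y)$ follow an arbitrary distribution whose input marginal is $P$.

### 2.1 Losses and Risk Bounds

A *kernel loss* has the form
$$\triangle(y,z)=1-\langle\psi(y),\psi(z)\rangle,$$
where the $\psi(z)$, $z\in\mathcal Z$, are Euclidean unit vectors with nonnegative inner products. The following losses are of this kind.

- The zero-one loss.
- The normalized Hamming loss on $\mathcal Z=\Sigma^T$. Here $\psi(z)$ stacks the indicator vectors of the $T$ labels and divides by $\sqrt T$.
- The normalized tree loss on a taxonomy whose leaves have equal depth.
- The loss $1-F_1$ on nonempty sets, since $|y\cap z|$ and $2/(|y|+|z|)$ are both positive semi-definite kernels.

We write $\mathcal R(\hat f)=\mathbb E\,\triangle(y,\hat f(x))$ for the risk of a possibly randomized predictor. The *hinge risk* of a model is its expected slack under margin re-scaling,
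$$\mathcal R_{\rm hinge}=\mathbb E\Big[\max_{y'\in\mathcal Y}\{\triangle(y,y')+F(x,y')\}-F(x,y)\Big].$$
Its *ramp risk* (Do et al., 2008) is $\mathcal R_{\rm ramp}=\mathbb E\,\xi(x,y)$, where
$$\xi(x,y)=\max_{y'\in\mathcal Y}\{\triangle(y,y')+F(x,y')\}-F(x,f(x)).$$

When the labels lie in $\mathcal Y$, we have $\mathcal R(f)\le\mathcal R_{\rm ramp}\le\mathcal R_{\rm hinge}$. The ramp risk is then also at most the expected slack under slack re-scaling, because $\triangle\cdot(1-a)\ge\triangle-a$ for $a\ge0$. We prove upper bounds relative to the ramp risk and lower bounds relative to the hinge risk, so each bound applies to both.

### 2.2 Sensitivity

Fix $B>0$. A model has *sensitivity at most $B$* if for all $x,x'\in\mathcal X$ and $y,y'\in\mathcal Y$,
$$F(x,y)-F(x,y')\le F(x',y)-F(x',y')+B\,d(x,x').$$

For instance, let $x=(x^1,\dots,x^m)$, let $d$ be the normalized Hamming distance, and let $\mathcal Y\subseteq\Sigma^T$ with $T\ge m$. Consider
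$$F(x,y)=\frac1m\sum_{t=1}^m\langle w_{y^t},\Phi(x^t)\rangle+F_0(y),\qquad \|\Phi\|\le R.\tag{1}$$
This model has sensitivity at most $2\sqrt2R\|w\|$, whatever $F_0$ and $\mathcal Y$ are. Equation (1) includes the label sequence model of Tsochantaridis et al. (2005), divided by the length. It also allows arbitrary label interactions and hard constraints.

**Proposition 1** *If the sensitivity is at most $B$, then $\triangle(y,f(x'))\le\xi(x,y)+B\,d(x,x')$ for all $x,x',y$.*

**Proof** By the definition of $\xi$,
$$\triangle(y,f(x'))\le\xi(x,y)+F(x,f(x))-F(x,f(x')).$$
The last difference is at most $F(x',f(x))-F(x',f(x'))+B\,d(x,x')\le B\,d(x,x')$. ■

### 2.3 Decoder-Free Predictors

A *scheme of size $s$ with $Q$ tests* is a procedure that receives a random seed, a description $\alpha\in\{0,1\}^s$ and an input $x$. It asks at most $Q$ questions of the form "is $z\in\mathcal Y$?" and returns an element of $\mathcal Z$.

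The procedure may depend on $P$, $d$, $\triangle$ and $F$, and its running time is unrestricted. It learns about $\mathcal Y$ and the labels only through $\alpha$ and the tests. The *risk of the scheme* is the expectation, over the seed, of the smallest risk attained by any description.

This definition covers every learner that does not decode at prediction time. Suppose that training obtains $n$ pairs in $\mathcal X\times\mathcal Y$, which we call *solved instances*. They may be random examples, or answers to adaptive calls of a plain or loss-augmented decoder. Take the list of pairs as the description and replay the training. The result is a scheme of size $n\lceil\log_2|\mathcal X\times\mathcal Z|\rceil$ whose risk is no larger than the learner's. Its tests are those of training and of one prediction together.

### 2.4 Perturbations and Widths

A *perturbation* is a nonnegative matrix $K$ on $\mathcal X\times\mathcal X$ with row sums at most one and
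$$P(x)K(x,x')=P(x')K(x',x).$$
It moves $x$ to $x'$ with probability $K(x,x')$ and fails with the remaining probability. As an operator on $L^2(P)$, it is self-adjoint with spectrum in $[-1,1]$. Its *cost* is the failure probability plus $B$ times the expected displacement:
$$c(K)=\sum_xP(x)\Big[1-\sum_{x'}K(x,x')+B\sum_{x'}K(x,x')\,d(x,x')\Big].$$
The *widths* of $P$ are
$$\omega_N=\min\{c(K):\ K\text{ has at most }N\text{ eigenvalues above }1/2\},\qquad N\ge1.\tag{2}$$
Eigenvalues are counted with multiplicity. The minimum exists by compactness, and $K=0$ shows that $\omega_N\le1$. The widths depend only on $P$, $d$ and $B$.

**Lemma 2** *If $K$ is a perturbation and $\lambda\ge0$, then $K_\lambda=\exp(-\lambda(I-K))$ is a perturbation with $c(K_\lambda)\le\lambda\,c(K)$.*

**Proof** Each power $K^j$ is a perturbation. Start from $P$ and apply $K$ repeatedly. By reversibility, the surviving mass after each step is pointwise at most $P$. Each step therefore contributes at most the failure probability and the expected displacement of the first step. The triangle inequality gives $c(K^j)\le j\,c(K)$.

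Finally, $K_\lambda$ is the average of $K^j$ over a Poisson variable $j$ of mean $\lambda$, and the cost is affine. ■

## 3. A Decoder-Free Learning Algorithm

### 3.1 Algorithm

Fix a perturbation $K$. Let $e=(e_1,\dots,e_N)$ be an orthonormal family in $L^2(P)$ whose span contains all eigenvectors of $K$ with eigenvalue above $1/2$.

Let $\mathcal C$ be the convex hull of $\psi(\mathcal Z)$, and let $\Pi$ be the Euclidean projection onto $\mathcal C$. We use the surrogate
$$\ell(p,y)=1-\langle\psi(y),p\rangle+\|p-\Pi p\|.$$
It is convex and 2-Lipschitz in $p$, because the distance to a convex set is convex and 1-Lipschitz. If $z$ is random with $\mathbb E\,\psi(z)=\Pi p$, then
$$\mathbb E_z\,\triangle(y,z)=1-\langle\psi(y),\Pi p\rangle\le\ell(p,y).\tag{3}$$

**Algorithm 1** Learning from fixed input features.

1. Input: examples $(x_1,y_1),\dots,(x_n,y_n)$ and features $e$.
2. Set $W_1=0$ and $\eta=1/(2\sqrt{nN})$.
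3. For $i=1,\dots,n$, take a subgradient $g_i$ of $\ell(\cdot,y_i)$ at $W_ie(x_i)$, and set $W_{i+1}=W_i-\eta\,g_i\,e(x_i)^\top$.
4. Set $\bar W=\frac1n\sum_{i=1}^nW_i$.
5. On input $x$, predict a random $z\in\mathcal Z$ with $\mathbb E\,\psi(z)=\Pi(\bar We(x))$.

The algorithm uses neither $F$ nor $\mathcal Y$. For the Hamming loss, $\mathcal C$ is a scaled product of $T$ simplices. Projection and sampling can then be done one position at a time, and the running time is polynomial in $n$, $N$, $T$ and $|\Sigma|$, apart from evaluating the features. For other losses we make no claim about running time.

### 3.2 Risk of the Algorithm

Put $\beta(c)=4c\,(1+\ln(1/c))$ and $\beta(0)=0$. This function is continuous and increasing on $[0,1]$. Matrix norms below are Frobenius norms.

**Lemma 3** *Suppose that $c(K)\le c$ with $0<c\le1$. For every model of sensitivity at most $B$ there is a matrix $W^*$ with $\|W^*\|\le1$ and*
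$$\mathbb E\,\ell(W^*e(x),y)\le\mathcal R_{\rm ramp}+\beta(c).$$

**Proof** Set $\lambda=2\ln(1/c)$ and
$$\mu(x)=\sum_{x'}K_\lambda(x,x')\,\psi(f(x')).$$
Let $W^*e$ be the coordinatewise orthogonal projection of $\mu$ onto the span of the features. Then $\|W^*\|^2\le\mathbb E\|\mu(x)\|^2\le1$.

On eigenvectors of $K$ with eigenvalue at most $1/2$, the operator $K_\lambda$ has eigenvalue in $(0,\exp(-\lambda/2)]=(0,c]$. Since $\psi\circ f$ has norm one, we get $\mathbb E\|\mu(x)-W^*e(x)\|\le c$.

Let $\rho(x)$ be the failure probability of $K_\lambda$ at $x$, and put $\mu'(x)=\mu(x)+\rho(x)\psi(f(x))$. This vector lies in $\mathcal C$, so $\ell(\mu'(x),y)$ is an average of losses $\triangle(y,f(x'))$. Proposition 1 gives
$$\ell(\mu'(x),y)\le\xi(x,y)+B\sum_{x'}K_\lambda(x,x')\,d(x,x').$$
We now use $\|\mu'(x)-\mu(x)\|=\rho(x)$, the Lipschitz property of $\ell$, and Lemma 2:
$$\mathbb E\,\ell(W^*e(x),y)\le\mathcal R_{\rm ramp}+2c(K_\lambda)+2c\le\mathcal R_{\rm ramp}+2\lambda c+2c\le\mathcal R_{\rm ramp}+\beta(c).\qquad■$$

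The lemma extends to $c=0$ by compactness of the unit ball.

**Theorem 4** *Let $c(K)\le1$. For every kernel loss and every distribution of examples with input marginal $P$, the predictor $\hat f$ of Algorithm 1 satisfies*
$$\mathbb E\,\mathcal R(\hat f)\le\inf\mathcal R_{\rm ramp}+\beta(c(K))+2\sqrt{N/n},$$
*where the infimum is over all models of sensitivity at most $B$. In particular, some choice of at most $N$ features, depending only on $P$, $d$ and $B$, gives excess risk at most $\beta(\omega_N)+2\sqrt{N/n}$.*

**Proof** We use the standard analysis of gradient descent (Zinkevich, 2003). Fix a model and take $W^*$ from Lemma 3. Expanding $\|W_{i+1}-W^*\|^2$, using convexity and summing over $i$ gives
$$\sum_{i=1}^n\big[\ell(W_ie(x_i),y_i)-\ell(W^*e(x_i),y_i)\big]\le\frac1{2\eta}+\frac\eta2\sum_{i=1}^n\|g_i\|^2\|e(x_i)\|^2.$$
We have $\|g_i\|\le2$ and $\mathbb E\|e(x)\|^2=N$. The right side therefore has expectation at most $2\sqrt{nN}$.

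The matrix $W_i$ is independent of the $i$-th example. Jensen's inequality and Equation (3) now give the first claim. For the second, take a minimizer in Equation (2). ■

## 4. A Matching Lower Bound

A large width says that no perturbation is both cheap and of small spectral rank. We first convert this statement into an embedding of the inputs. We then convert the embedding into an output space whose decoder has no short description.

### 4.1 The Dual Program

**Lemma 5** *Suppose that $\omega=\omega_N>0$. There are vectors $\phi(x)$ with $\|\phi(x)\|\le1$ and numbers $u(x)\ge0$ such that, with $\tau=\mathbb E\|\phi(x)\|^2$:*

1. *$\tau\ge\omega/25600$ and $\mathbb E\,u(x)\le\tau/2$;*
2. *$\mathbb E\langle a,\phi(x)\rangle^2\le(4\tau/N)\|a\|^2$ for every vector $a$;*
3. *$800\|\phi(x)-\phi(x')\|^2\le u(x)+u(x')+B\,d(x,x')/8$ for all $x,x'$.*

**Proof** Set $A=1600$ and $\gamma=\omega/(4AN)$. We let a Gram matrix $M(x,x')=\langle\phi(x),\phi(x')\rangle$ act on $L^2(P)$ by
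$$(Mg)(x)=\sum_{x'}P(x')M(x,x')g(x').$$
This operator has trace $\mathbb E\|\phi(x)\|^2$ and the same nonzero eigenvalues as $\mathbb E\,\phi(x)\phi(x)^\top$.

Let $\mathcal M$ be the set of Gram matrices with $M\preceq\gamma I$ as operators and $M(x,x)\le1$ for all $x$. Let $\mathcal K$ be the set of perturbations that never fail. Both sets are compact and convex. Define
$$J(M,K)=\operatorname{tr}(M\Theta_K)+c(K)/8,\qquad\Theta_K=I-A(I-K).$$

*Step 1: $\max_{M\in\mathcal M}J(M,K)\ge\omega/(16A)$ for every $K\in\mathcal K$.*

A small positive multiple of the identity operator is strictly feasible for $\mathcal M$. Semidefinite programming duality therefore gives a function $h\ge0$ and an operator $U\succeq0$ with
$$\Theta_K\preceq\operatorname{diag}(h)+U,\qquad\max_{M\in\mathcal M}\operatorname{tr}(M\Theta_K)=\mathbb E\,h+\gamma\operatorname{tr}U.\tag{4}$$
If $\operatorname{tr}U>N/4$, then $\gamma\operatorname{tr}U>\omega/(16A)$ and we are done. Otherwise, the eigenvectors of $U$ with eigenvalue above $1/4$ span a space $V$ of dimension at most $N$.

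Let $D$ be multiplication by the indicator of $\{h\le1/4\}$, and put $K'=DKD$. This perturbation fails whenever $K$ starts or ends in $\{h>1/4\}$. By Markov's inequality,
$$c(K')\le8\,\mathbb E\,h+c(K).$$

If $g\perp DV$, then $g'=Dg$ is orthogonal to $V$ and vanishes where $h>1/4$. Equation (4) gives $\langle g',\Theta_Kg'\rangle\le\|g'\|^2/2$. Hence
$$\langle g,K'g\rangle=\langle g',Kg'\rangle\le\Big(1-\frac1{2A}\Big)\|g'\|^2\le\Big(1-\frac1{2A}\Big)\|g\|^2.$$
By the Courant–Fischer theorem, at most $N$ eigenvalues of $K'$ exceed $1-1/(2A)$. So at most $N$ eigenvalues of $K'_{2A}$ exceed $\exp(-1)<1/2$. The definition of $\omega$ and Lemma 2 now yield
$$\omega\le2A\,c(K')\le16A\big(\mathbb E\,h+c(K)/8\big).$$
Together with Equation (4), this completes Step 1.

*Step 2: one embedding works for all $K$.*

The function $J$ is affine in each argument. By the minimax theorem, a single $M\in\mathcal M$ has $J(M,K)\ge\omega/(16A)$ for all $K\in\mathcal K$. Let $\phi$ have this Gram matrix, and put
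$$\Gamma(x,x')=\tfrac A2\|\phi(x)-\phi(x')\|^2-\tfrac B8\,d(x,x').$$
For the coupling $\nu(x,x')=P(x)K(x,x')$ we have
$$\operatorname{tr}(M(I-K))=\tfrac12\,\mathbb E_\nu\|\phi(x)-\phi(x')\|^2,$$
and so $J(M,K)=\tau-\mathbb E_\nu\Gamma$. Thus $\mathbb E_\nu\Gamma\le\tau-\omega/(16A)$ for every symmetric coupling of $P$ with itself. Since $\Gamma$ is symmetric, the same holds for every coupling.

Linear programming duality for the transport problem gives functions $u_1,u_2$ with
$$\Gamma(x,x')\le u_1(x)+u_2(x'),\qquad\mathbb E\,u_1+\mathbb E\,u_2\le\tau-\omega/(16A).$$
Set $u=(u_1+u_2)/2$. Symmetry of $\Gamma$ gives property 3, and taking $x=x'$ gives $u\ge0$. Then $0\le2\,\mathbb E\,u\le\tau-\omega/(16A)$, which gives property 1. Property 2 follows from $M\preceq\gamma I$ and $\gamma\le4\tau/N$. ■

### 4.2 A Hard Output Space

Take $\phi,u,\tau$ from Lemma 5, and write
$$r(x)=\|\phi(x)\|,\qquad v(x)=\frac{r(x)^2+u(x)}{40},\qquad\kappa=\frac{\tau}{120}.$$
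Let $C$ be a large absolute constant, and suppose that
$$T\ge C\omega^{-2}\ln(2|\mathcal X|),\qquad s\le\omega NT/C,\qquad Q\le2^{\omega T/C}.\tag{5}$$
Split $T=b_0+b+L$, where $b_0=\lceil\log_2|\mathcal X|\rceil$ and $b=\lfloor\kappa T/2\rfloor$. Since $\tau\ge\omega/25600$, we can choose $C$ so that Equation (5) implies
$$\begin{gathered}b_0+b\le\kappa T,\qquad 1/L\le\kappa,\qquad|\mathcal X|^2\exp(-2\kappa^2L)\le2^{-10},\\ Q|\mathcal X|+1\le2^{b/2},\qquad2^{2s+10}\exp(-\tau NL/800)\le2^{-10}.\end{gathered}\tag{6}$$

We use $\mathcal Z=\{0,1\}^T$ and the normalized Hamming loss. Draw independent standard Gaussian vectors $G_1,\dots,G_L$. To each input $x$ assign a string $y(x)$ with three parts.

- The *header* is a name of $x$ in $b_0$ bits.
- The *tag* consists of $b$ uniform random bits, drawn independently for each $x$.
- The *body* has $L$ bits. Position $t$ is *active* for $x$ if $t\le L\,r(x)^2$. Its bit is one exactly when it is active and $\langle G_t,\phi(x)\rangle>0$.

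The body is a weighted form of random hyperplane rounding (Goemans and Williamson, 1995).

The label of $x$ is $y(x)$, and the output space is $\mathcal Y=\{y(x):x\in\mathcal X\}$. If the header of $z$ names $x'$, we set
$$F(x,z)=-\tfrac B2\,d(x,x')-v(x').$$
Unused headers are read as naming a fixed input. The score has sensitivity at most $B$, and it depends on neither the tags nor the Gaussians. If $\mathcal X=\{0,1\}^m$ with the normalized Hamming distance, we may let each input be its own header. The score then has the form of Equation (1).

**Lemma 6** *With probability at least $1-2^{-10}$, this model has $\mathcal R_{\rm hinge}\le\tau/10$.*

**Proof** Fix $x,x'$ with $r=r(x)\ge r'=r(x')$. Let $\theta$ be the angle between $\phi(x)$ and $\phi(x')$, taken to be zero if $r'=0$. Let $\delta=\|\phi(x)-\phi(x')\|$, so that
$$\delta^2=(r-r')^2+4rr'\sin^2(\theta/2).$$
The two bodies differ with probability $\theta/\pi\le\sin(\theta/2)$ at a position active for both inputs. They differ with probability $1/2$ at a position active for $x$ only. The expected fraction of differing body bits is therefore at most
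$$\frac{r^2-r'^2}2+\frac1L+rr'\sin(\theta/2)\le\frac{\delta(r+r')}2+\kappa+\frac{\delta\sqrt{rr'}}2\le\delta(r+r')+\kappa.$$
By property 3 of Lemma 5,
$$\delta(r+r')\le\frac{r^2+r'^2}{40}+20\delta^2\le v(x)+v(x')+\tfrac B2\,d(x,x').$$

Different body positions are independent. By Hoeffding's inequality and Equation (6), with probability at least $1-2^{-10}$ no pair exceeds its expected fraction by more than $\kappa$. Headers and tags add at most $\kappa$ to the loss. On this event, for all $x,x'$,
$$\triangle(y(x),y(x'))\le v(x)+v(x')+\tfrac B2\,d(x,x')+3\kappa.$$
It follows that
$$\triangle(y(x),y(x'))+F(x,y(x'))-F(x,y(x))\le2v(x)+3\kappa.$$
Property 1 of Lemma 5 now gives $\mathcal R_{\rm hinge}\le3\tau/40+\tau/40=\tau/10$. ■

The next lemma uses the flat spectrum of the embedding.

**Lemma 7** *Fix a function $\hat f:\mathcal X\to\mathcal Z$. With probability at least $1-\exp(-\tau NL/800)$, it errs on at least a fraction $\tau/5$ of the body bits, on average over $x\sim P$.*

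**Proof** Let $\sigma_t(x)=1$ if $\hat f(x)$ has a one in body position $t$, and $\sigma_t(x)=-1$ otherwise. Let $\mathcal X_t$ be the set of inputs for which $t$ is active, and put $[a]=\min\{1,\max\{0,a\}\}$. The average fraction of errors is at least
$$H(G)=\frac1L\sum_{t=1}^L\sum_{x\in\mathcal X_t}P(x)\left[-\sigma_t(x)\frac{\langle G_t,\phi(x)\rangle}{r(x)}\right].$$
A standard normal variable $a$ has $\mathbb E[a]>0.31$, where the brackets denote the truncation just defined. An input $x$ has more than $Lr(x)^2-1$ active positions. Hence $\mathbb EH\ge0.31(\tau-\kappa)\ge0.3\tau$.

Put $q_t=\sum_{x\in\mathcal X_t}P(x)/r(x)^2$. Each $x$ has at most $Lr(x)^2$ active positions, so $\sum_tq_t\le L$. Property 2 of Lemma 5 and two applications of the Cauchy–Schwarz inequality give
$$|H(G)-H(G')|\le\frac1L\sum_t\sqrt{q_t}\,\sqrt{\frac{4\tau}N}\,\|G_t-G_t'\|\le\sqrt{\frac{4\tau}{NL}}\;\|G-G'\|.$$
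A $\Lambda$-Lipschitz function of a standard Gaussian vector falls below its mean by $a>0$ with probability at most $\exp(-a^2/(2\Lambda^2))$ (Boucheron et al., 2013, Theorem 5.6). Taking $a=\tau/10$ proves the claim. ■

It remains to show that membership tests add little to the description.

**Lemma 8** *Fix a scheme of size $s$ with $Q$ tests, and fix its seed. There is a list of at most $2^{2s+10}$ functions $\mathcal X\to\mathcal Z$, not depending on the tags or the Gaussians, with the following property. With probability at least $1-2^{-10}$, every description makes the scheme compute a function on the list.*

**Proof** Given $\alpha$, run the scheme on all inputs in a fixed order. This takes at most $Q'=Q|\mathcal X|$ tests. Call a test a *hit* if its answer is yes and its string has not been confirmed earlier in the run. The description and the indices of the hits determine all answers, and hence the whole run.

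Let $j=\lceil2(s+10)/b\rceil$. Fix $\alpha$ and candidate indices for the first $j$ hits. These determine the $j$ tested strings without reference to $\mathcal Y$. To be hits, the strings must name distinct inputs and carry the correct tags, which has probability at most $2^{-bj}$. So the probability that some description has at least $j$ hits is at most
$$2^s(Q'2^{-b})^j\le2^{s-bj/2}\le2^{-10}.$$
List the functions determined by a description and fewer than $j$ hit indices. Their number is at most
$$2^s(Q'+1)^{j-1}\le2^{s+b(j-1)/2}\le2^{2s+10}.\qquad■$$

### 4.3 The Characterization

**Theorem 9** *There is an absolute constant $C$ such that the following holds for all $P,d,B,N$ with $\omega=\omega_N>0$ and all $T,s,Q$ satisfying Equation (5). Let $\mathcal Z=\{0,1\}^T$ with the normalized Hamming loss. There is a score $F$ of sensitivity at most $B$ such that every scheme of size $s$ with $Q$ tests has risk at least*
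$$\mathcal R_{\rm hinge}+\omega/C$$
*for some output space $\mathcal Y$ and some deterministic labeling $\mathcal X\to\mathcal Y$.*

**Proof** Use the construction of Section 4.2, and first fix the seed. Apply Lemma 7 to every function on the list of Lemma 8. By Equation (6), the probability that its conclusion fails for some listed function is at most $2^{-10}$.

Adding the failure probabilities of Lemmas 6 and 8, we find that two statements hold together with probability above $0.99$:

- the model has $\mathcal R_{\rm hinge}\le\tau/10$;
- every description has risk at least $(L/T)\,\tau/5\ge0.198\tau$.

Averaging over the seed, some choice of tags and Gaussians satisfies the first statement, and satisfies the second with probability at least $0.99$ over the seed. For this choice the scheme has risk at least $0.19\tau$. Its excess over the hinge risk is at least $0.09\tau$, which is at least $\omega/C$ for large $C$. ■

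**Corollary 10** *Fix $P,d,B$, an integer $N\ge1$, and $0<\varepsilon<1$.*

*(a) Suppose that $\beta(\omega_N)\le\varepsilon/2$. Then $\lceil16N/\varepsilon^2\rceil$ random examples suffice to reach expected risk $\mathcal R_{\rm ramp}+\varepsilon$ without a decoder, for every kernel loss and every model of sensitivity at most $B$. For the Hamming loss on $\{0,1\}^T$, a scheme of size $\lceil2NT\log_2(9/\varepsilon)\rceil$ with no tests also suffices.*

*(b) Suppose that $\omega_N>C\varepsilon$ and $T\ge\varepsilon^{-2}\ln(2|\mathcal X|)$, and allow $2^{\varepsilon T}$ tests. Then no scheme of size at most $\varepsilon NT$ reaches risk $\mathcal R_{\rm hinge}+\varepsilon$ on all problems of sensitivity at most $B$ with the Hamming loss on $\{0,1\}^T$. Neither does any learner that obtains at most $\varepsilon N/2$ solved instances and then predicts without a decoder.*

**Proof** The first claim of (a) is Theorem 4. For the second, $W^*$ in Lemma 3 lies in a unit ball of dimension at most $2NT$. This ball has an $\varepsilon/4$-net of at most $(9/\varepsilon)^{2NT}$ points. Since the features are orthonormal, replacing $W^*$ by a nearest net point increases the expected surrogate by at most $\varepsilon/2$. We use the index of that point as the description.

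For (b), the assumptions imply Equation (5), and $\omega_N/C>\varepsilon$. Theorem 9 therefore applies. By Section 2.3, a learner with $n$ solved instances gives a scheme of size $n(T+b_0)\le2nT$. ■

The hypothesis of (a) holds once $\omega_N$ is a small constant times $\varepsilon/\log(2/\varepsilon)$. Thus the widths determine both the number of examples and the size of the predictor, up to powers of $1/\varepsilon$ and a logarithmic change in accuracy. To this precision, adaptive decoder calls during training are worth no more than random examples. Likewise, no kernel loss and no form of label noise is harder than the binary Hamming loss with deterministic labels.

## 5. Specific Input Distributions

In this section inputs are strings of length $m$, and $d$ is the normalized Hamming distance. Running times count arithmetic operations on real numbers.

### 5.1 Independent Inputs

**Proposition 11** *Let $k\ge1$ be an integer. If $P$ is a product distribution over an alphabet $\mathcal A$, then $\omega_N\le B/k$ for $N=(m|\mathcal A|)^k$. If $P$ is uniform on $\{0,1\}^m$ and $\binom mk\ge2N$, then $\omega_N\ge\min\{1/4,\,B/(8k)\}$.*

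**Proof** Resample each coordinate independently with probability $1/k$. This costs at most $B/k$. Choose for each coordinate an orthonormal basis containing the constant function. A product of basis functions with $j$ nonconstant factors has eigenvalue $(1-1/k)^j$, which is below $1/2$ for $j\ge k$. At most $(m|\mathcal A|)^k$ products have $j<k$.

For the lower bound, let $K$ be feasible in Equation (2), with failure probability $\rho$ and expected displacement $\delta$. The $\binom mk$ parity functions $\chi$ of $k$ bits are orthonormal. So the average of $\langle\chi,K\chi\rangle$ is at most the average of the $\binom mk$ largest eigenvalues of $K$, which is at most $3/4$.

On the other hand, the average of $\chi(x)\chi(x')$ is at least $1-2k\,d(x,x')$. Hence $1-\rho-2k\delta\le3/4$, which implies the bound on $c(K)=\rho+B\delta$. ■

Fix $B\ge1$ and a sufficiently small $\varepsilon$, and let $m$ grow. By Corollary 10, the number of examples needed without a decoder on the uniform cube lies between
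$$m^{\Omega(B/\varepsilon)}\qquad\text{and}\qquad m^{O((B/\varepsilon)\log(1/\varepsilon))}.$$

### 5.2 Latent Variables and Hidden Markov Models

**Proposition 12** *(a) If $P=\sum_ip_iP_i$ is a mixture and $N=\sum_iN_i$, then $\omega_N(P)\le\sum_ip_i\,\omega_{N_i}(P_i)$.*

*(b) Suppose that $x=x(\zeta)$ for a finite latent variable $\zeta$ with law $\tilde P$. Give the latent space the pseudometric $d(x(\zeta),x(\zeta'))$. Then $\omega_N(P)\le\omega_N(\tilde P)$.*

**Proof** For (a), take optimal perturbations $K_i$ and define $K$ by
$$P(x)K(x,x')=\sum_ip_iP_i(x)K_i(x,x').$$
The costs average. Suppose that, for every $i$, a function $g$ is orthogonal in $L^2(P_i)$ to the eigenvectors of $K_i$ with eigenvalue above $1/2$. These are at most $N$ linear conditions, and they imply $\langle g,Kg\rangle\le\|g\|^2/2$.

For (b), map an optimal latent perturbation to $\mathcal X$ by pushing forward the joint law of its endpoints. The cost is unchanged. The new operator is the compression of the old one to functions of $x(\zeta)$, so it has no more eigenvalues above $1/2$. ■

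Part (b) has an algorithmic form. Replace each training or test input by a sample of $\zeta$ given $x$. The new inputs have law $\tilde P$, and every model keeps its sensitivity bound and its ramp risk. Algorithm 1 can then use features of $\zeta$. Chandrasekaran et al. (2026) describe a related transfer through samplers and inverters.

We apply this to hidden Markov models, without any mixing assumption. Let $\sigma^1,\dots,\sigma^m$ be a possibly inhomogeneous Markov chain on $S\ge2$ states, and let $x^t$ be a function of $\sigma^t$. Random emissions are covered by including them in the state.

**Proposition 13** *For such inputs and every integer $k\ge1$,*
$$\omega_N\le B\lceil\log_2(m+1)\rceil/k\qquad\text{for}\quad N=(4S^3)^k.$$

**Proof** Arrange the positions in a balanced binary search tree with $\lceil\log_2(m+1)\rceil$ levels. The subtree of position $t$ is an interval, and the at most two positions adjacent to this interval are ancestors of $t$.

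Generate the states from the root downward. By the Markov property, the law of $\sigma^t$ given all earlier choices depends only on the states at those adjacent positions. Sample it by applying the inverse distribution function to an independent uniform variable. The thresholds for all pairs of adjacent states cut $[0,1]$ into at most $S^3$ cells. Let $\zeta^t$ be the cell that is drawn.

The variables $\zeta^t$ are independent and determine $x$. Changing them within a subtree changes $x$ only within that subtree.

Now mark each node independently with probability $1/k$, and resample $\zeta$ on the subtree of every marked node. This operator is an average of conditional expectations, so it is a perturbation. A position is affected only if it or one of its ancestors is marked. The cost is therefore at most $B\lceil\log_2(m+1)\rceil/k$.

Take a product basis as in Proposition 11. Suppose that the nonconstant factors of a basis function, together with their ancestors, occupy $j$ nodes. Its eigenvalue is $(1-1/k)^j$, the probability that none of these nodes is marked. This is below $1/2$ for $j\ge k$.

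A binary tree has at most $4^j$ ancestor-closed sets of $j$ nodes, and each supports at most $S^{3j}$ basis functions. Summing over $j<k$ and applying Proposition 12(b) gives the claim. ■

**Corollary 14** *Fix $B$, $\varepsilon$ and $S$. Suppose that the inputs follow a known product distribution over a finite alphabet $\mathcal A$, or a known hidden Markov model as above with at most $S$ states. For the Hamming loss on $\Sigma^T$, there is a learner that uses no decoder, runs in time polynomial in $m$, $T$, $|\Sigma|$ and $|\mathcal A|$, and has expected risk at most*
$$\inf\mathcal R_{\rm ramp}+\varepsilon.$$
*The infimum is over all output spaces $\mathcal Y\subseteq\Sigma^T$ and all scores of sensitivity at most $B$.*

**Proof** Choose a constant $c\in(0,1]$ with $\beta(c)\le\varepsilon/2$. Use the perturbation of Proposition 11 with $k=\lceil B/c\rceil$, or that of Proposition 13 with $k=\lceil B\lceil\log_2(m+1)\rceil/c\rceil$. In both cases the required features form an explicit list of polynomial size.

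In the second case we must also sample $\zeta$ given $x$. We sample the hidden path by forward filtering and backward sampling. We then draw each $\zeta^t$ independently from its law conditioned on producing the sampled state. Theorem 4 completes the proof. ■

### 5.3 Separated Inputs

**Proposition 15** *If $P$ is uniform and distinct inputs have distance at least $1/B$, then $\omega_N\ge\frac12(1-N/|\mathcal X|)$ for $N\le|\mathcal X|$.*

**Proof** Every failure and every move to another input costs at least one. So $c(K)\ge1-\operatorname{tr}K/|\mathcal X|$. A feasible $K$ has $\operatorname{tr}K\le N+(|\mathcal X|-N)/2$. ■

For large even $m$, a random binary linear code of rate $1/2$ and its dual both have minimum distance at least $m/10$ with high probability. Under the uniform distribution on such a code, any set of fewer than $m/10$ coordinates is independent. Yet for $B=10$ and a small constant $\varepsilon$, Corollary 10 requires predictors of size $2^{\Omega(m)}$, already for outputs of length $O(m)$. Limited independence of the inputs is therefore not enough to remove the decoder.

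## 6. Conclusions

For Lipschitz scores, kernel losses and a known input distribution, we determined the worst-case cost of matching a large margin structured predictor without its decoder. The cost is governed by the widths of the input distribution, and a linear predictor on fixed features nearly attains it. At fixed sensitivity and accuracy, it is polynomial for independent inputs and for hidden Markov inputs with a bounded number of states, however hard decoding may be. It is exponential for inputs spread over a good error-correcting code.

The lower bound treats the output space as a black box, so particular output spaces may be much easier. The upper bound permits infeasible predictions, and for a general distribution its features may be hard to compute. We have not optimized the constant $C$, and we do not know whether the logarithm in Theorem 4 is necessary.

## References

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

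G. Chandrasekaran, J. Gaitonde, A. Moitra, and A. Vasilyan. Low-degree learning from localization schemes. arXiv:2604.06109, 2026.

C. Ciliberto, L. Rosasco, and A. Rudi. A consistent regularization approach for structured prediction. In *NIPS*, 2016.

D. Dachman-Soled, V. Feldman, L.-Y. Tan, A. Wan, and K. Wimmer. Approximate resilience, monotonicity, and the complexity of agnostic learning. In *SODA*, 2015.

C. B. Do, Q. Le, C. H. Teo, O. Chapelle, and A. Smola. Tighter bounds for structured estimation. In *NIPS*, 2008.

V. Feldman, P. Kothari, and J. Vondrák. Tight bounds on $\ell_1$ approximation and learning of self-bounding functions. *Theoretical Computer Science*, 808, 2020.

T. Finley and T. Joachims. Training structural SVMs when exact inference is intractable. In *ICML*, 2008.

M. X. Goemans and D. P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM*, 42(6), 1995.

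J. Z. HaoChen, C. Wei, A. Gaidon, and T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. In *NeurIPS*, 2021.

J. Honorio and T. Jaakkola. Structured prediction: From Gaussian perturbations to linear-time principled algorithms. In *UAI*, 2016.

D. D. Johnson, A. El Hanchi, and C. J. Maddison. Contrastive learning can find an optimal basis for approximately view-invariant functions. In *ICLR*, 2023.

A. T. Kalai, A. R. Klivans, Y. Mansour, and R. A. Servedio. Agnostically learning halfspaces. *SIAM Journal on Computing*, 37(6), 2008.

V. Kanade and E. Mossel. MCMC learning. In *COLT*, 2015.

A. R. Klivans, R. O'Donnell, and R. A. Servedio. Learning intersections and thresholds of halfspaces. *Journal of Computer and System Sciences*, 68(4), 2004.

T. C. Kwok, L. C. Lau, and K. C. Tung. Cheeger inequalities for vertex expansion and reweighted eigenvalues. In *FOCS*, 2022.

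P. Liang, H. Daumé III, and D. Klein. Structure compilation: Trading structure for features. In *ICML*, 2008.

R. Samdani and D. Roth. Efficient decomposed learning for structured prediction. In *ICML*, 2012.

D. Sontag, O. Meshi, T. Jaakkola, and A. Globerson. More data means less inference: A pseudo-max approach to structured learning. In *NIPS*, 2010.

V. Srikumar, G. Kundu, and D. Roth. On amortizing inference cost for structured prediction. In *EMNLP-CoNLL*, 2012.

J. Sun, S. Boyd, L. Xiao, and P. Diaconis. The fastest mixing Markov process on a graph and a connection to a maximum variance unfolding problem. *SIAM Review*, 48(4), 2006.

B. Taskar, C. Guestrin, and D. Koller. Max-margin Markov networks. In *Advances in Neural Information Processing Systems 16*, 2004.

I. Tsochantaridis, T. Joachims, T. Hofmann, and Y. Altun. Large margin methods for structured and interdependent output variables. *Journal of Machine Learning Research*, 6:1453–1484, 2005.

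J. Weston, O. Chapelle, A. Elisseeff, B. Schölkopf, and V. Vapnik. Kernel dependency estimation. In *Advances in Neural Information Processing Systems 15*, 2003.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.
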